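# Optimal Wait-Free Approximate Agreement and Partitions of Shared Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the step complexity of deterministic wait-free *approximate agreement* from multi-writer registers, in every fixed dimension. This task is the shared-memory component of asynchronous SGD in the cluster-based model.

For $n$ processes, inputs of spread $S$ and accuracy $\epsilon$, the complexity is $\Theta(\log n+\log(S/\epsilon))$. The previous bounds were $\Omega(\sqrt{\log n}/\log\log n+\log(S/\epsilon))$ and $O(\log n\,(\log n+\log(S/\epsilon)))$. In Euclidean space of arbitrary dimension, contracting the spread by a constant factor takes $\Theta(\log n)$ steps, with constants independent of the dimension.

The lower bound comes from a *partition theorem* for shared memory. Every deterministic algorithm with enough possible inputs has an execution in which two groups with different inputs remain unaware of each other, while a process in each group takes $\Omega(\log n)$ steps. This holds even if the registers support swap.

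The same theorem gives tight bounds for $m$-valued *adopt-commit* objects and *conflict detectors* when processes have identifiers. Their complexity is $\Theta(\log n)$ when $m\ge 2^{n^{\Omega(1)}}$, and $\Theta(\log m/\log\log m)$ when $m\le n^{O(1)}$.

## 1 Introduction

In *multidimensional approximate agreement* (MDAA) [10, 17], each of $n$ processes starts with a point in $\mathbb R^d$ and outputs a point in the convex hull of the inputs. The outputs must be within a given distance $\epsilon$ of each other, or alternatively within $qS$, where $q<1$ and the *spread* $S$ is the diameter of the inputs. Unlike consensus, MDAA has deterministic wait-free solutions from reads and writes.

Attiya and Schiller [8] use MDAA to keep learning parameters together in asynchronous stochastic gradient descent (SGD). In their *cluster-based* model, processes share memory inside a cluster and send messages between clusters. Different clusters can be separated indefinitely, and they show that such a *partition* prevents a distributed implementation of SGD for some non-convex functions.

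A single cluster cannot be separated indefinitely, which allows one process to speak for its whole cluster. To exploit this, every communication round in [8] runs a shared-memory MDAA algorithm with constant $q$. In a cluster of $n$ processes, that algorithm takes $\Theta(n)$ steps per process.

This paper asks how long a shared memory *can* be partitioned, and hence what approximate agreement in it costs. Attiya and Ellen [5] placed the dependence on $n$ between $\sqrt{\log n}/\log\log n$ and $\log^2 n$. Their lower bound is inherited from conflict detectors, for which Aspnes and Ellen [4] left a gap between $\sqrt{\log n}/\log\log n$ and $\log n$.

*The first result* (Theorem 3) is that every deterministic algorithm with a large enough input domain can be partitioned for $\lfloor\log_8(n/2)\rfloor$ steps. Consequently, approximate agreement takes $\Omega(\log n)$ steps, already in dimension one and in an execution where all inputs are equal.

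*The second result* (Theorem 1) is an MDAA algorithm that takes $O(\log n+\min\{d,\log n\}\log(S/\epsilon))$ steps. It is optimal in every fixed dimension. Its version for constant $q$ is optimal in all dimensions, and reduces the shared-memory cost of a communication round in [8] from linear to logarithmic.

*The third result* (Theorem 4) concerns a finite domain of $m$ inputs. We prove a lower bound of $\Omega(\log N/\log\log N)$, where $N=\min\{n,m\}$. Thus, when $m$ is polynomial in $n$, identifiers give no asymptotic advantage for adopt-commit. Theorem 2 gives a matching approximate agreement algorithm for bounded inputs.

| Problem | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| $\epsilon$-agreement, fixed $d$ | $\frac{\sqrt{\log n}}{\log\log n}+\log\frac S\epsilon$ | $\log n\,(\log n+\log\frac S\epsilon)$ | $\Theta(\log n+\log\frac S\epsilon)$ |
| Adopt-commit, unbounded $m$ | $\frac{\sqrt{\log n}}{\log\log n}$ | $\log n$ | $\Theta(\log n)$ |
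| Adopt-commit, $m=n$ | $\frac{\sqrt{\log n}}{\log\log n}$ | $\frac{\log n}{\log\log n}$ | $\Theta(\frac{\log n}{\log\log n})$ |

The lower bound maintains many groups of processes, called *islands*, that are unaware of each other. Before a process accesses a register written by other islands, a stalled member of its own island overwrites that register. Storing enough stalled writers for $k$ future steps would divide the number of islands by about $k$ at each step. Instead, we merge islands on demand: two islands that can each overwrite a register once form an island that can do so now and once more later. This costs only a constant factor per step.

Merged islands must have the same input. We therefore build islands separately for each input, and then find two inputs whose islands fit together.

## 2 Related Work

Approximate agreement was introduced in [10], and its multidimensional version is studied in [17]. With single-writer registers, wait-free approximate agreement requires $\Omega(\log n)$ time [7] and can be solved in $O(n\log(S/\epsilon))$ steps [19]. The lower bound of [7] does not extend to multi-writer registers. Indeed, Schenk [21] gave an $O(\log M)$-step algorithm for real inputs of magnitude at most $M\epsilon$, for any $n$. The $\Omega(\log(S/\epsilon))$ bound goes back to Herlihy [14].

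The closest works are [4] and [5]. Aspnes and Ellen [4] proved that *anonymous* $m$-valued adopt-commit takes $\Theta(\min\{\log m/\log\log m,\,n\})$ steps. With identifiers, they obtained
$$\Omega\Big(\min\Big\{\tfrac{\log m}{\log\log m},\tfrac{\sqrt{\log n}}{\log\log n}\Big\}\Big)\quad\text{and}\quad O\Big(\min\Big\{\tfrac{\log m}{\log\log m},\log n\Big\}\Big).$$
Attiya and Ellen [5] transferred this lower bound to approximate agreement and gave the polylogarithmic algorithm listed above.

Függer and Nowak [13] introduced the MidExtremes rule, which has a dimension-free contraction rate when any two processes see a common value. Attiya and Schiller [8] showed that seeing two nearby values suffices. Recent work [16, 18] studies contraction under Byzantine failures. These results count rounds, in each of which a process may receive $n$ values.

Our algorithms combine MidExtremes with three familiar ideas: a binary tree of processes [4, 5], registers indexed by the position of a value [21], and an initial estimate of the spread [1]. Estimating the spread just once makes the two logarithms add.

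The lower bound uses covering [9] and the removal of unseen processes, as in lower bounds for mutual exclusion [3, 6]. In anonymous systems, covering writes can be supplied by *clones* [4, 11]. Merging on demand replaces clones when processes have identifiers. Our random labelings are in the spirit of the counting argument of [4]. For small domains, we use the spread lemma and the extraction of a core from the theory of sunflowers [2, 12].

## 3 Preliminaries

### 3.1 Model of Computation

There are $n\ge2$ asynchronous, deterministic processes with identifiers $1,\dots,n$. The initial state of a process depends only on its identifier and its input. Processes share atomic multi-writer multi-reader registers, whose initial values do not depend on the inputs. Neither the number nor the size of the registers is bounded.

A *step* reads or writes one register, and local computation is free. An algorithm is *wait-free* if every process returns after finitely many of its own steps. Its *step complexity* is the worst-case number of steps of a single process.

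A process *participates* in an execution if it starts the algorithm. An execution is *unanimous* if all participants have the same input. Logarithms are to base 2 unless indicated, and in complexity bounds $\log(S/\epsilon)$ stands for $\log(2+S/\epsilon)$.

### 3.2 Approximate Agreement and Conflict Detection

Distances and diameters are Euclidean. (In [8] they are squared, which affects only constants.) Let $S$ be the diameter of the participants' inputs. The algorithm is not given a bound on $S$. MDAA requires the first property below, together with one of the other two.

- **Convexity:** Every output lies in the convex hull of the participants' inputs.
- **$\epsilon$-Agreement:** Any two outputs are at distance at most $\epsilon$.
- **$q$-Contraction:** Any two outputs are at distance at most $qS$, where $0<q<1$.

In a *conflict detector*, each process returns true or false. Only false is returned in a unanimous execution, and two processes with different inputs never both return false.

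In *adopt-commit*, each process returns a participant's input, marked *adopt* or *commit*. In a unanimous execution every returned value is committed. If some process commits a value, then no other value is returned.

**Lemma 1** ([4]). *For $m$ possible inputs, conflict detectors and adopt-commit have wait-free implementations with $O(\min\{\log m/\log\log m,\ \log n\})$ steps.*

## 4 MDAA in Logarithmically Many Steps

Algorithm 1 collects values along a complete binary tree whose leaves are *names*. Each non-root node $v$ has a register $X_v$, initially $\emptyset$. Several processes may use the same name. With $N$ names, a call takes $2\lceil\log N\rceil$ steps.

**Algorithm 1.** Gather(name, value): code for a process

```
1  W ← {value};  v ← the leaf of name
2  while v is not the root:
3      write W to X_v
4      W ← W ∪ read(X_sibling(v))
5      v ← parent(v)
6  return W
```

**Lemma 2.** *In every execution of Gather, there is a name $c$ such that every returned set contains a value submitted under $c$.*

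*Proof.* We show by induction that every node $v$ reached by a process has a name $c_v$ such that every set carried into $v$ contains a value submitted under $c_v$. This is clear for a leaf.

For an internal node $v$, let $u$ be the child whose register is written first, and set $c_v=c_u$. A process arriving from $u$ already has a suitable value. A process arriving from the other child reads $X_u$ after its own write, and hence after the first write to $X_u$. It therefore reads a set that was carried into $u$. ∎

In low dimension, names can be derived from values, using the next lemma. Its standard proof appears in Appendix A.

**Lemma 3.** *For every $s>0$, there is a coloring $\chi_s$ of $\mathbb R^d$ with $21^d$ colors such that two points of the same color at distance at most $s$ are at distance at most $s/4$.*

For a finite set $W$, let $\mathsf{MidExtremes}(W)$ be the midpoint of two points of $W$ at maximal distance [13]. The procedure $\mathsf{Shrink}_s(y)$ calls Gather with value $y$ and returns MidExtremes of the result. As its name, the caller uses its identifier if $n\le21^d$, and $\chi_s(y)$ otherwise. A call takes $O(\min\{d,\log n\})$ steps.

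**Lemma 4.** *The points returned by an instance of $\mathsf{Shrink}_s$ lie in the convex hull of the submitted points. If the submitted points have diameter at most $s$, the returned points have diameter at most $\lambda s$, where $\lambda=\sqrt{31/32}$.*

*Proof.* The first claim is immediate. For the second, let $W,W'$ be two gathered sets, with diameters $\alpha,\alpha'$ and results $z,z'$. By Lemmas 2 and 3, some point of $W$ is within $s/4$ of some point of $W'$. Hence all distances between $W$ and $W'$ are at most $\min\{s,\alpha+\alpha'+s/4\}$.

Choose $u$ and $u'$ independently and uniformly from the two extreme pairs. Then
$$\|z-z'\|^2=\mathbb E\|u-u'\|^2-\frac{\alpha^2+\alpha'^2}{4}.$$
If $\alpha+\alpha'\le s/2$, this is at most $(3s/4)^2$. Otherwise $\alpha^2+\alpha'^2\ge s^2/8$, and it is at most $31s^2/32$. ∎

Shrink needs a bound on the spread. Algorithm 2 obtains one from two instances of Gather. It then uses a separate instance of $\mathsf{Shrink}_{\lambda^j}$ for each integer $j$.

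**Algorithm 2.** Shared-memory MDAA: code for process $i$ with input $x_i$

```
1  D_i ← diameter of Gather_1(i, x_i)
2  W ← Gather_2(i, (D_i, x_i))
3  y ← the point of a pair in W with smallest first component
4  U_i ← twice the largest first component in W
5  if U_i = 0: return y
6  ε_i ← ε for ε-agreement, or q·U_i/2 for q-contraction
7  j ← the largest integer with λ^j ≥ U_i
8  while λ^j > ε_i:
9      y ← Shrink_{λ^j}(y);  j ← j + 1
10 return y
```

**Lemma 5.** *Let $\delta$ be the diameter of all points computed in Line 3 during an execution. Every process $i$ that executes Line 4 has $\delta\le U_i\le2S$.*

*Proof.* By Lemma 2, some input $c$ belongs to every set returned in Line 1. Thus $\|x_i-c\|\le D_i\le S$ for every $i$.

Likewise, some pair $(D^*,x^*)$ belongs to every set returned in Line 2. Every point chosen in Line 3 is therefore within $D^*$ of $c$, while every $U_i$ is at least $2D^*$. ∎

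**Theorem 1.** *Algorithm 2 is wait-free and satisfies convexity. It achieves $\epsilon$-agreement in $O(\log n+\min\{d,\log n\}\log(S/\epsilon))$ steps, and $q$-contraction in $O(\log n+\min\{d,\log n\}\log(1/q))$ steps.*

*Proof.* Convexity follows from Lemma 4. A process starts the loop at a scale below $U_i/\lambda$, so it makes $O(\log(2+U_i/\epsilon_i))$ calls to Shrink. With Lemma 5, this gives the step bounds.

Let $E$ be $\epsilon$ or $qS$, as appropriate. By Lemma 5, $\epsilon_i\le E$ for every $i$. If $\delta\le E$, we are done, since all outputs lie in the convex hull of the points from Line 3.

Otherwise, let $j_0$ be the largest integer with $\lambda^{j_0}\ge\delta$, and let $j_1>j_0$ be the smallest integer with $\lambda^{j_1}\le E$. Since $U_i\ge\delta$, every process starts at an index at most $j_0$. Since $\epsilon_i\le E$, no process returns before completing index $j_1-1$.

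The points entering instance $j_0$ have diameter at most $\delta\le\lambda^{j_0}$. Every point entering a later instance was returned by the preceding one. By Lemma 4 and induction, the points leaving instance $j_1-1$ have diameter at most $\lambda^{j_1}\le E$. All outputs lie in their convex hull. ∎

The cluster-based MDAA algorithm of [8] requires only convexity and constant contraction from its shared-memory subroutine. With Algorithm 2, a process in a cluster of size $n$ takes $O(\log n)$ shared-memory steps per communication round, in any dimension.

### 4.1 Bounded Inputs

When inputs are bounded, the processes can guess the spread and test the guess with a conflict detector.

**Theorem 2.** *Fix $d$ and let $M\ge4$. If all inputs have norm at most $M\epsilon$, then $\epsilon$-agreement with convexity can be solved in $O(\log M/\log\log M+\log(S/\epsilon))$ steps.*

*Proof.* Consider $d+1$ grids of half-open cubes with side $h=\epsilon/\sqrt d$, where grid $g\in\{0,\dots,d\}$ is shifted by $gh/(d+1)$ in every coordinate. A set of diameter less than $h/(d+1)$ is cut by at most one grid in each coordinate. It therefore lies in a single cube of some grid.

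The procedure $\mathsf{Try}(g)$ follows the adopt-commit construction of [4]. It uses a conflict detector, a flag $F$ that is initially false, and a register $P$ that is initially $\bot$. A process holding the point $y$ does the following.

1. Submit the cube of grid $g$ containing $y$ to the detector. If the answer is true, set $F$.
2. Read $P$. If it is $\bot$, write $y$ to $P$. Otherwise, replace $y$ by the value read.
3. Read $F$. If it is false, output $y$ and stop.

Let $K=\lceil\log M/\log\log M\rceil$. Only $M^{O(1)}$ cubes are relevant, so Try takes $O(K)$ steps by Lemma 1.

The algorithm runs phases $i=0,1,\dots$ on fresh objects. Phase $i$ calls Shrink at scales $s_i,\lambda s_i,\dots$, where $s_i=\epsilon2^{K2^i}$, until the scale is below $h/(d+1)$. It then calls $\mathsf{Try}(0),\dots,\mathsf{Try}(d)$. The phase takes $O(K2^i)$ steps and preserves convexity.

If $s_i\ge S$, all points entering these calls to Try lie in one cube of some grid, so no process continues past phase $i$. Summing over the phases gives the step bound.

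For agreement, consider the first instance of Try, in program order, in which some process outputs. When this process reads $F$ as false, $P$ has already been written. Any process that ever writes $P$ must have read $\bot$ before that moment, and so it had completed item 1 without setting $F$. Thus the detector returned false to all writers of $P$, and their points lie in one cube.

Every process leaves item 2 with a point written to $P$. All outputs therefore lie in this cube, whose diameter is $\epsilon$. ∎

## 5 Impossibility of Fast Agreement: Partitions of Shared Memory

Fix an arbitrary deterministic algorithm, a finite set $V$ of $m$ inputs, and an integer $k\ge2$. In this section, a write may return the value that it overwrites, so the results also cover swap and test-and-set.

For convenience, a process that has returned continues to read a dummy register that is never written. We consider only executions with inputs in $V$ and at most $k$ steps per process. These executions access finitely many registers. An *element* is a process or one of these registers.

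### 5.1 Islands

A *bare block* is a single step. A *covered block* is a write to a register by one process, immediately followed by a step of another process on the same register. The first process in a covered block becomes *spent*.

**Definition 1.** An *island* of height $t$ with input $a$ consists of a set of processes, one of which is the *head*, and an execution of these processes from the initial configuration, all with input $a$. The execution is divided into $t$ *layers*, each a sequence of blocks. A spent process takes no further steps. The head is not spent and takes exactly $t$ steps.

The *footprint* $\phi(I)$ of an island $I$ consists of its processes and the registers it accesses. Each element $x$ has a *label* $(\ell_I(x),w_I(x))$, defined as follows.

- For a register, $\ell_I(x)$ is the last layer with a bare block on $x$, or $0$ if there is none. Also, $w_I(x)$ is the first layer with a write to $x$, or $\infty$ if there is none.
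- For a process, the label is $(1,1)$ if it belongs to $I$, and $(0,\infty)$ otherwise.

For height at most $k$, there are at most $\Lambda=(k+1)^2$ labels. Two islands of the same height are *compatible* if every element $x$ satisfies
$$\ell_I(x)<w_J(x)\qquad\text{and}\qquad\ell_J(x)<w_I(x).\tag{1}$$
Condition (1) holds automatically outside $\phi(I)\cap\phi(J)$. It forces the two sets of processes to be disjoint.

To *merge* islands, schedule their first layers one after another, then their second layers, and so on.

**Lemma 6.** *Merge pairwise compatible islands, possibly with different inputs. In the resulting execution, every step performs the same operation as in its own island, and every unspent process ends in the same state.*

*Proof.* We show by induction along the schedule that every step performs the same operation and, unless it is the first step of a covered block, receives the same response.

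A process about to take a step is not yet spent. It has thus received the same responses so far, and it performs the same operation. The second step of a covered block finds the value written by the first step.

A bare block of $I$ on register $R$ in layer $r$ has $r\le\ell_I(R)<w_J(R)$ for every other island $J$. No other island has written $R$ yet, so $R$ has the same value as in the execution of $I$. ∎

Merging compatible islands with the same input, and retaining one of their heads, thus gives an island. Its function $\ell$ is the maximum of theirs, and its function $w$ is the minimum.

A *reserve* for $R$ is an unspent process, other than the head, whose next step writes $R$. An island is *unguarded* at $R$ if it has written $R$ and has no reserve for $R$.

A *good family* is a set of pairwise compatible islands, with the same input and height, in which at most one island is unguarded at each register. Every subfamily of a good family is good. The next lemma is the main step of the lower bound.

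**Lemma 7.** *From a good family of $N$ islands of height $t-1$, one can form a good family of at least $N/8$ islands of height $t$. Each new island is obtained by merging at most three old ones and appending a layer with a single block.*

*Proof.* Let $R_I$ be the register that the head of $I$ accesses next. Let $C(R)$ be the set of islands containing an unspent process, possibly the head, whose next step writes $R$.

A *triple* consists of distinct islands $I,J,K$ with $J,K\in C(R_I)$. Choose a maximal collection of disjoint triples.

*Case 1: the collection has at least $N/8$ triples.* Discard the other islands. Merge each triple, retaining the head of $I$. Append a covered block in which the process of $J$ writes $R_I$ and then the head takes its step. The process of $K$ is now a reserve for $R_I$.

No bare block was added, so $\ell(R)\le t-1$ for every register $R$ in every new island. All new writes are in layer $t$. Hence (1) is preserved.

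The new island has a reserve for $R_I$. For $R\ne R_I$, it retains all reserves of its components and makes no new write to $R$. It is therefore unguarded at a register only if one of its components was. Since the triples are disjoint, the new family is good.

*Case 2: the collection has fewer than $N/8$ triples.* Let $G$ be the set of islands outside these triples, so $|G|>5N/8$. Draw an arc from $I\in G$ to every other island of $G$ that belongs to $C(R_I)$ or is unguarded at $R_I$. There is at most one island of the first kind, by maximality, and at most one of the second kind.

Since out-degrees are at most 2, every subgraph of the underlying undirected graph has a vertex of degree at most 4. The graph is thus 5-colorable and has an independent set of size at least $N/8$. Keep this set, and append to each of its islands the next step of the head, as a bare block.

Consider distinct kept islands $I$ and $J$. If $J$ had written $R_I$ earlier, it would either have a reserve for $R_I$ or be unguarded there. If $J$ wrote $R_I$ in the new layer, its head would place it in $C(R_I)$. Each possibility gives an arc from $I$ to $J$. Hence $w_J(R_I)=\infty$ in the new family.

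This establishes (1) for the new bare blocks. It persists for the old ones, since all new writes are in layer $t$. Finally, an island that writes a register in the new layer is the only kept island to have written it, and no reserve was used. The new family is good. ∎

For each input, the $n$ single processes form a good family of height 0. After $k$ applications of Lemma 7, every island has at most $3^k$ processes and at most $(3^k-1)/2$ blocks. Hence
$$|\phi(I)|\le2\cdot3^k.\tag{2}$$

### 5.2 Large Input Domains

So far, all islands in a family have the same input. A large domain allows us to change the input of one of them.

**Lemma 8.** *If $n\ge2\cdot8^k$ and $m>(k+1)^{16\cdot3^k}$, there are two compatible islands of height $k$ with different inputs.*

*Proof.* For each $a\in V$, Lemma 7 gives two compatible islands $I_a,J_a$ of height $k$. Assign each element a pair of labels, independently and uniformly at random. Say that $a$ *matches* if every element of $\phi(I_a)\cup\phi(J_a)$ is assigned its label in $I_a$ followed by its label in $J_a$.

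By (2), each input matches with probability at least $\Lambda^{-8\cdot3^k}$. The expected number of matching inputs exceeds 1, so some assignment is matched by distinct inputs $a$ and $b$.

An element of $\phi(I_a)\cap\phi(J_b)$ then has the same label in $J_b$ as in $J_a$. Since $I_a$ and $J_a$ are compatible, so are $I_a$ and $J_b$. ∎

### 5.3 Small Input Domains

Lemma 8 matches entire footprints, which are exponentially large. We now match only $O(k)$ elements and make the rest disjoint. A random set $P$ is *$r$-spread* if $\Pr[Y\subseteq P]\le r^{-|Y|}$ for every set $Y$.

**Lemma 9** (spread lemma [2, 12], see [20] for general distributions). *There is an absolute constant $C_0$ with the following property. Let $P$ be an $r$-spread random subset of a finite set $X$, always of size at most $z$, where $z\ge2$ and $r\ge C_0\log z$. Then a uniformly random subset of $X$ contains a set in the support of $P$ with probability greater than $1/2$.*

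An element $x$ is *exclusive* in $I$ if $w_I(x)\le\ell_I(x)$. It cannot be exclusive in two compatible islands, because (1) would give
$$\ell_I(x)<w_J(x)\le\ell_J(x)<w_I(x)\le\ell_I(x).$$

**Lemma 10.** *Let $0<\gamma\le1/(8(k+1))$, $n\ge\gamma^{-2}$ and $N=n(\gamma^2/8)^{k+1}$. For each input, there is a random island $I$ of height $k$, satisfying (2), such that:*

1. *each element is exclusive in $I$ with probability at most $1/N$;*
2. *every set $Y$ of $j\ge2k$ elements has $\Pr[Y\subseteq\phi(I)]\le(16k\gamma)^{j/2}$.*

*Proof.* Draw a set $D_0$ of processes and sets $D_1,\dots,D_k$ of registers, making each inclusion independently with probability $\gamma$. Start with the single-process islands in $D_0$. For $t=1,\dots,k$, apply Lemma 7, with its choices made by a fixed rule, and then thin the family as follows.

- If some register is accessed in layer $t$ by at least a $\gamma^2$ fraction of the islands, choose one such register and keep those islands. Call this register *exceptional*.
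- Otherwise, keep the islands whose register in layer $t$ belongs to $D_t$.

In the second case, let $f_R<\gamma^2$ be the fraction of islands that access $R$ in layer $t$. The kept fraction has mean $\gamma$ and variance at most $\gamma\sum_Rf_R^2\le\gamma^3$. By Chebyshev's inequality, it is below $\gamma/2$ with probability at most $4\gamma$. The same estimate applies to $D_0$, since $1/n\le\gamma^2$.

With probability at least $1-4(k+1)\gamma\ge1/2$, at least $N$ islands remain. Condition on this event, and choose $I$ uniformly among them. They are pairwise compatible, which proves the first claim.

Every element of $\phi(I)$ is exceptional or belongs to $D=D_0\cup\dots\cup D_k$. There are at most $k$ exceptional registers, so $Y\subseteq\phi(I)$ implies $|Y\cap D|\ge j-k$. Before conditioning, elements belong to $D$ independently, each with probability at most $k\gamma$. Therefore
$$\Pr[Y\subseteq\phi(I)]\le2\cdot2^j(k\gamma)^{j-k}\le(16k\gamma)^{j/2}.\qquad∎$$

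**Lemma 11.** *There is an absolute constant $C$ such that, if $\min\{n,m\}\ge k^{Ck}$, there are two compatible islands of height $k$ with different inputs.*

*Proof.* Set
$$r=\max\{2k,\ C_0\log(2\cdot3^k)\},\qquad\kappa=2\Lambda r,\qquad\gamma=\frac1{25k\kappa^2}.$$
Both $\kappa$ and $1/\gamma$ are polynomial in $k$. For large enough $C$, Lemma 10 applies with $N>\kappa^{2k}$, and also $m>\Lambda^{2k}$.

*Extracting a core.* For each input $a$, let $I_a$ be the random island of Lemma 10. Let $\sigma(I_a)$ be its *labeled footprint*, the set of pairs consisting of an element of $\phi(I_a)$ and its label. Choose a largest set $T_a$ of labeled elements such that
$$\Pr[T_a\subseteq\sigma(I_a)]\ge\kappa^{-|T_a|}.\tag{3}$$
The empty set satisfies (3), so $T_a$ exists. Its pairs have distinct elements, which form a set $H_a$.

If $|T_a|\ge2k$, Lemma 10 bounds the probability in (3) by $(4/(5\kappa))^{|T_a|}$, a contradiction. Thus $|T_a|<2k$, and this probability exceeds $1/N$. By Lemma 10 again, no label in $T_a$ is exclusive.

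Condition $I_a$ on $T_a\subseteq\sigma(I_a)$, and let $P_a=\phi(I_a)\setminus H_a$. By the maximality of $T_a$, any $j$ further labeled elements occur together with conditional probability at most $\kappa^{-j}$. Summing over labels gives, for every set $Y$,
$$\Pr[Y\subseteq P_a]\le(\Lambda/\kappa)^{|Y|}=(2r)^{-|Y|}.\tag{4}$$

*Matching two cores.* A uniformly random labeling of the elements agrees with $T_a$ with probability at least $\Lambda^{-2k}$. Since $m>\Lambda^{2k}$, some labeling agrees with the cores of two distinct inputs $a$ and $b$. Then $T_a$ and $T_b$ give the same labels to $H_a\cap H_b$.

*Separating the rest.* By (4), $P_a$ meets $H_b$ with probability at most $2k/(2r)\le1/2$. Condition further on $P_a\cap H_b=\emptyset$. This at most doubles the probabilities in (4), so $P_a$ is $r$-spread. Condition $P_b$ on $P_b\cap H_a=\emptyset$ in the same way.

Let $Z$ be a uniformly random set of elements. Its complement is also uniform. By Lemma 9, with positive probability, $Z$ contains a possible value of $P_a$ and its complement contains a possible value of $P_b$.

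The footprints of the corresponding islands intersect only in $H_a\cap H_b$. On this set, their labels are equal and satisfy $\ell<w$. Hence (1) holds. ∎

### 5.4 The Lower Bounds

Merging the two islands of Lemma 8 or Lemma 11, and applying Lemma 6 to their heads, proves the partition theorem.

**Theorem 3.** *Consider a deterministic algorithm for $n$ processes that uses reads, writes and swaps, and a set $V$ of $m$ inputs. Let $k\ge2$, and suppose that either*

- *$n\ge2\cdot8^k$ and $m>(k+1)^{16\cdot3^k}$, or*
- *$\min\{n,m\}\ge k^{Ck}$.*

*Then there are distinct $a,b\in V$ and an execution with inputs in $\{a,b\}$ in which two processes each return or take $k$ steps. The first cannot distinguish this execution from a unanimous one with input $a$, and the second cannot distinguish it from a unanimous one with input $b$.*

**Theorem 4.** *Consider a deterministic wait-free algorithm, using reads, writes and swaps, that solves one of these tasks on $m$ possible inputs:*

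- *conflict detection or adopt-commit;*
- *MDAA with $q$-contraction, for any $q<1$;*
- *MDAA with $\epsilon$-agreement, where the $m$ inputs are pairwise more than $\epsilon$ apart.*

*Then in some unanimous execution, the number of steps of some process is*
$$\Omega\left(\min\{\log n,\ \log\log m\}+\min\Big\{\frac{\log n}{\log\log n},\ \frac{\log m}{\log\log m}\Big\}\right).$$

*Proof.* Let $k$ satisfy either hypothesis of Theorem 3, and suppose that every process returns within $k$ steps in every unanimous execution. The two processes in Theorem 3 then return what they return in their unanimous executions.

In a conflict detector, both return false. In adopt-commit, they commit different values. In MDAA, convexity makes them output $a$ and $b$, at distance $S=\|a-b\|$. Each outcome violates the specification.

The two hypotheses allow $k$ to be of the order of the first and second term, respectively. ∎

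The remaining ingredient is the known dependence on the accuracy [5, 14]. Appendix A includes a short proof.

**Lemma 12.** *Suppose two processes with inputs at distance $S$ solve $\epsilon$-agreement with convexity, each using at most $k$ reads and writes. Then $S\le4^k\epsilon$.*

Combining Theorems 1, 2 and 4 with Lemmas 1 and 12 gives the main result.

**Theorem 5.** *Deterministic wait-free algorithms from reads and writes have the following optimal step complexities.*

1. *For every fixed $d$, MDAA in $\mathbb R^d$ takes $\Theta(\log n+\log(S/\epsilon))$ steps for $\epsilon$-agreement, and $\Theta(\log n+\log(1/q))$ steps for $q$-contraction.*
2. *For every fixed $q\in(0,1)$, MDAA with $q$-contraction takes $\Theta(\log n)$ steps, with constants independent of $d$.*
3. *For every fixed $d$ and inputs of norm at most $M\epsilon$, where $4\le M\le n^{O(1)}$, $\epsilon$-agreement takes $\Theta(\log M/\log\log M+\log(S/\epsilon))$ steps.*
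4. *Conflict detection and adopt-commit take $\Theta(\log n)$ steps for $m\ge2^{n^{\Omega(1)}}$, and $\Theta(\log m/\log\log m)$ steps for $m\le n^{O(1)}$.*

In high dimension, the lower bound needs neither large inputs nor high accuracy. The unit ball contains $2^d$ points that are pairwise more than $1/2$ apart. Hence, for $d\ge n^{\Omega(1)}$, even $\frac12$-agreement in the unit ball takes $\Theta(\log n)$ steps.

## 6 Summary

Processes that share memory can be kept partitioned for $\Theta(\log n)$ steps. This determines the step complexity of approximate agreement in every fixed dimension, and of adopt-commit on unbounded domains. It also determines, in every dimension, the cost of the intra-cluster agreement used by cluster-based SGD. Adding swap or test-and-set does not reduce this cost.

Two gaps remain. When $d$ and $1/q$ both grow, the complexity of $q$-contraction lies between $\Omega(\log n+\log(1/q))$ and $O(\log n+\min\{d,\log n\}\log(1/q))$. For adopt-commit with $m$ between $n^{\omega(1)}$ and $2^{n^{o(1)}}$, the bounds differ by a factor of at most $O(\log\log n)$.

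Algorithm 2 may store up to $n$ vectors in a register. It would be useful to achieve the same step complexity in high dimension with a constant number of vectors per register.

## A Additional Proofs

*Proof of Lemma 3.* Take a maximal set of *centers* with pairwise distances greater than $s/8$. Every point is within $s/8$ of a center, and we assign it to one such center.

Balls of radius $s/16$ around the centers are disjoint. By comparing volumes, at most $21^d$ centers lie within $5s/4$ of a given center, including that center itself. Color the centers greedily with $21^d$ colors so that distinct centers within $5s/4$ have different colors. Give every point the color of its center.

If two points of the same color are within $s$, their centers are within $5s/4$ and so coincide. The two points are then within $s/4$. ∎

*Proof of Lemma 12.* Fix the two inputs, and pad the algorithm so that each process takes exactly $k$ steps. Form a graph on the final local states, with an edge joining the two states reached in each interleaving. It has at most $\binom{2k}{k}\le4^k$ edges.

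The states that the two processes reach when running alone are connected. Otherwise, each process could elect process 1 if its final state is connected to the solo state of process 1, and elect process 2 if it is not. Both would elect the same participant. After announcing their proposals in advance, they would solve wait-free consensus from reads and writes, which is impossible [15].

By convexity, the outputs in the two solo states are at distance $S$. Outputs differ by at most $\epsilon$ along an edge, so $S\le4^k\epsilon$. ∎
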